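\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.1cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{Discovery of hidden interaction pairs from two snapshots:\\ a lower bound and kernels that attain its threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the unobserved pairs of a stochastic binary-interaction model can be reconstructed from data. The model has $N$ agents in $\R^d$, whose initial states are i.i.d.\ with a bounded, compactly supported density. They are paired uniformly at random at each step, driven by nondegenerate Gaussian noise of amplitude $N^{-\alpha/d}$, and observed twice, a fixed number $\ell$ of steps apart. For every bounded drift kernel, the mean fraction of pairs that an estimator misses is at least $1-2\alpha/\ell-o(1)$. Our main result is that the threshold $\alpha=\ell/2$ is sharp, for every $\ell$, for two families of kernels. The first consists of the step kernels with nonzero commensurable values, for all but countably many time steps. The second is a residual set of one-dimensional $C^1$ forces with Lipschitz constant below $1/2$. For these kernels, assumed known, the optimal fraction of errors tends to $0$ if $\alpha>\ell/2$ and to $1$ if $\alpha<\ell/2$. For the first family we also treat unknown values, drawn from a fixed prior in the attractive range, and we derive error estimates for the reconstructed trajectories. We make no claim of computational efficiency.
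\end{abstract}

\section{Introduction}
Recovering the rules of a collective dynamics from recorded trajectories has become a central inverse problem for multi-agent systems. For agents that interact with the whole population, nonparametric estimators of the interaction kernel were developed in \cite{BFHM,LZTM}, and lower bounds were obtained in \cite{WSL,BPZ}. In kinetic models of opinion formation \cite{Tos} and in random-batch schemes \cite{JLL}, an agent instead meets a random partner at each step. The list of these encounters is then a second unknown.

Albi, Alla and Calzola \cite{AAC} proposed regression methods for this setting. They average over the hidden pairs, and they use increments over a temporal window of $\ell$ steps, with $\ell\in\{1,2,4\}$ in their experiments. The hidden pairs leave a term in both of their error estimates. The trajectory bound \cite[Theorem 4.1]{AAC} contains
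\[
\eta_S=\max_n\|S^n-\widehat S^n\|_2,
\]
where $S^n$ and $\widehat S^n$ are the true and reconstructed pairing matrices. The kernel bound \cite[Remark 6]{AAC} contains terms that persist as the diffusion vanishes. This raises the question of how well the pairs themselves can be reconstructed, and how the answer depends on $\ell$.

The closest earlier results concern planted matchings. In fixed dimension, a point cloud can be matched almost exactly to a permuted noisy copy of itself when the noise is $o(N^{-1/d})$, and this is optimal \cite{KNW,WWXY}. Our case $\ell=1$ is a close relative of that problem. Several hidden permutations, each attached to an observed view, are treated in \cite{WYFM,WH}. A regular graph hidden among observed random edges is treated in \cite{GSXY}. For $\ell\ge2$ our problem differs from these, because the pairings act one after another on states that are never observed. We know of no earlier recovery threshold for this model.

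In this work we take noise of amplitude $\sigma=N^{-\alpha/d}$, under the assumptions of Section~\ref{sec:model}. A short counting argument shows that, for any bounded kernel, recovering almost all pairs requires $\alpha\ge\ell/2$. One might expect this to be far from sufficient. A final state depends on up to $2^\ell$ initial states, so an agent has about $N^{2^\ell-1}$ possible histories, whereas its final state takes only about $N^\alpha$ distinguishable values. We prove that $\ell/2$ is nevertheless the exact threshold for two families of known kernels. These are the step kernels with nonzero commensurable values, outside a countable set of time steps, and Baire-generic $C^1$ forces with Lipschitz constant below $1/2$ in dimension one. For both families the transition is all-or-nothing in the sense of \cite{RXZ}: below the threshold, no positive fraction of the pairs can be found.

The proof is an induction on $\ell$. It plays an entropy estimate against a rank inequality that involves only the first and the last pairing of the window. Two tools are borrowed. Comparing the truth with a posterior sample is standard in planted problems, see for example \cite{GSXY}. Our lemma on small singular values is a matrix-polynomial variant of the principle behind Thom's algebraic eigenvalue theorem \cite{Thom}, and we prove the form we need.

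Section~\ref{sec:model} fixes the model and the error measure. Section~\ref{sec:pairs} contains the lower bound, the threshold theorem and an extension to unknown kernel values. Section~\ref{sec:traj} treats the reconstructed trajectories, and Section~\ref{sec:concl} lists what remains open. The three theorems are proved in the appendices.

\section{Pairwise interacting agents observed over a temporal window}\label{sec:model}
Let $N$ be even. A \emph{pairing} is an involution of $\{1,\dots,N\}$ without fixed points, identified with its permutation matrix. We consider the binary dynamics of \cite{AAC},
\begin{equation}\label{eq:model}
x_i^{n+1}=x_i^n+g(x_j^n-x_i^n)+\sigma\sqrt{\Delta t}\,D(x_i^n,x_j^n)\,\xi_i^n,
\qquad j=S^n(i),
\end{equation}
where $g(z)=\Delta t\,P(|z|)z$ is called the \emph{force}. We write $X^n=(x_i^n)_i\in\R^{dN}$ and assume the following throughout.
\begin{itemize}
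\item The $x_i^0$ have a common bounded, compactly supported density $f_0$. The $S^n$ are uniform pairings and the $\xi_i^n$ are standard Gaussian vectors. All these variables are independent.
\item The kernels are Borel, $P$ is bounded, and $D$ lies between two positive constants.
\item The quantities $d,\ell,\Delta t,P,D,f_0$ are fixed, $N\to\infty$, and $\sigma=N^{-\alpha/d}$ with $\alpha\ge0$.
\end{itemize}
The value $\alpha=0$ corresponds to a fixed diffusion.

The data are the labelled snapshots $(X^0,X^\ell)$, and the unknown is $\bS=(S^0,\dots,S^{\ell-1})$. Except in Section~\ref{sec:unknown}, estimators may use the kernels. Later snapshots then add no information on $\bS$, by the Markov property. We measure errors by
\[
\dist(\bS,\bT)=\#\{(n,i):S^n(i)\ne T^n(i)\}=\frac12\sum_{n<\ell}\|S^n-T^n\|_F^2,
\qquad
\mathcal R_N=\inf_{\widehat\bS}\frac{\E\dist(\bS,\widehat\bS)}{\ell N}.
\]
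The infimum is over all $\ell$-tuples of pairings computed from the data, possibly with randomization.

\paragraph{Entropy of the pairings}
We write $H$ for Shannon entropy, $h$ for differential entropy, $I$ for mutual information, and $\Lambda=N\log N$. There are $(N-1)!!$ pairings, so $H(\bS)=\frac\ell2\Lambda+O(N)$. The union of two pairings $S,T$ consists of even cycles, a common pair being a cycle of length two. Let $c(S,T)$ be the number of cycles and put $\rho(S,T)=N/2-c(S,T)$.

\begin{lemma}\label{lem:count}
If $S$ and $T$ differ at $m$ agents, then $m/4\le\rho(S,T)\le m/2$. If they are independent and uniform, then $\E c(S,T)\le1+\log N$. For arbitrary joint laws,
\begin{equation}\label{eq:fano}
H(T\mid S)\le\E\rho(S,T)\log N+O(N),\qquad
H(\bT\mid\bS)\le\tfrac12\E\dist(\bS,\bT)\log N+O(N).
\end{equation}
\end{lemma}
\begin{proof}
A cycle of length $2k\ge4$ contributes $2k$ to $m$ and $k-1$ to $\rho$. This gives the first claim. Now build $T$ one pair at a time, always choosing a partner for the smallest unpaired agent. When $2k$ agents are unpaired, exactly one of the $2k-1$ choices closes a cycle with $S$. Hence $\E c=\sum_{k\le N/2}(2k-1)^{-1}$ in the uniform case. It also follows that at most $2^{N/2}N^r$ pairings $T$ have $\rho(S,T)=r$. Describing first $\rho$ and then $T$ gives \eqref{eq:fano}.
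\end{proof}

\section{Discovery of the interaction pairs}\label{sec:pairs}
\subsection{A lower bound for bounded kernels}
\begin{proposition}\label{prop:lower}
For every bounded $P$ there is a constant $C$ such that $\mathcal R_N\ge1-2\alpha/\ell-C/\log N$.
\end{proposition}
\begin{proof}
The states have bounded second moments, so $h(X^\ell)\le O(N)$. Conditioning on $X^{\ell-1}$ and using the last noise increment, we get
\begin{equation}\label{eq:noise}
h(X^\ell\mid X^0,\bS)\ge dN\log\sigma-O(N)=-\alpha\Lambda-O(N).
\end{equation}
Thus $I(\bS;X^0,X^\ell)\le\alpha\Lambda+O(N)$, and $H(\bS\mid\widehat\bS)\ge(\ell/2-\alpha)\Lambda-O(N)$ for every estimator. Now apply \eqref{eq:fano}.
\end{proof}
Distinct permutation matrices are at operator distance at least $\sqrt2$. Hence every method has $\eta_S\ge\sqrt2$ with probability at least $1-2\alpha/\ell-o(1)$.

\subsection{Pair reconstruction with known kernels}
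We call $P$ an \emph{arithmetic step kernel} if $\Delta t\,P=p\,w$, where $p$ is a real transcendental number and $w:[0,\infty)\to\Z\setminus\{0\}$ is a step function with finitely many pieces. A step kernel whose values are nonzero and have rational ratios is arithmetic for all but countably many $\Delta t$. This includes every nonzero constant kernel.

For $d=1$, let $\mathcal B$ be the set of odd functions $g\in C^1(\R)$ with $\sup|g'|<1/2$, with the metric $\sup|g_1'-g_2'|$. It is an open ball in a Banach space, so its residual subsets are dense.

\begin{theorem}\label{thm:main}
There is a residual set $\mathcal G\subset\mathcal B$ with the following property. Under the assumptions of Section~\ref{sec:model}, suppose that either
\begin{itemize}
\item[(A)] $d\ge1$ and $P$ is an arithmetic step kernel, or
\item[(B)] $d=1$ and $g\in\mathcal G$.
\end{itemize}
Then, for every $\ell\ge1$,
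\[
\lim_{N\to\infty}\mathcal R_N=
\begin{cases}
0&\text{if }\alpha>\ell/2,\\
1&\text{if }0\le\alpha<\ell/2.
\end{cases}
\]
For $\alpha>\ell/2$, a sample from the posterior law of $\bS$ has a vanishing mean fraction of errors.
\end{theorem}
The proof is in Appendix~\ref{app:main}. Its idea is as follows. Suppose that a second history $\bT$ explains the data to accuracy $N^{-a/d}$, and put $r=\rho(S^0,T^0)+\rho(S^{\ell-1},T^{\ell-1})$. The two evolution maps differ by a matrix of rank at least about $r$. Their agreement between the accuracies $N^{-b/d}$ and $N^{-a/d}$ therefore costs entropy $(a-b)r\log N$. If $b>(\ell-1)/2$, then by induction either end of $\bT$ essentially determines the rest. So the available entropy is at most $\frac r2\log N$. For $a>\ell/2$ this forces $r=o(N)$.

\begin{remark}
Some time steps must be excluded in (A). If $\Delta t\,P\equiv1/2$, the partners of the last step have the same noise-free final state. For almost all agents, the difference from the noise-free final state of any other agent is a nonzero linear form in $X^0$, by \eqref{eq:tree} below. Its coefficients lie in $2^{-\ell}\Z$, so it has a bounded density. Nearest neighbours then reveal almost all of $S^{\ell-1}$ once $\alpha>1$. The second half of the theorem therefore fails for this time step when $\ell\ge3$.
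\end{remark}

\subsection{Pair and kernel reconstruction with unknown values}\label{sec:unknown}
Fix a partition of $[0,\infty)$ into intervals $I_1,\dots,I_m$ and a number $\kappa\in(0,1/4)$. Let $\Delta t\,P=v_k$ on $I_k$, where $v\in[\kappa,1/2-\kappa]^m$ is random and independent of the initial states, the pairings and the noise. The estimator knows the law of $v$, but not its value.

\begin{theorem}\label{thm:unknown}
Assume that the law of $v$ does not depend on $N$ and that $P$ is almost surely arithmetic. Let $\alpha>\ell/2$, and draw $(\widehat v,\widehat\bS)$ from the posterior law of $(v,\bS)$ given $(X^0,X^\ell)$. Then $\E\dist(\bS,\widehat\bS)=o(N)$. Moreover, for every $\eps>0$ and every $k$ with $\PP(|x_1^0-x_2^0|\in I_k)>0$,
\[
\PP\bigl(|\widehat v_k-v_k|>\sigma^{1-\eps}\bigr)\longrightarrow0.
\]
\end{theorem}
The proof is in Appendix~\ref{app:unknown}. One example is a constant kernel for which $\Delta t\,P$ has any atomless law on $[\kappa,1/2-\kappa]$. In this regime two snapshots give a kernel error that vanishes with the diffusion, although no pair is observed. The bound of \cite[Remark 6]{AAC} for random-batch regression does not have this property.

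\section{Error estimates for the reconstructed trajectories}\label{sec:traj}
Given an estimator $\widehat\bS$, let $\widetilde X^n$ solve \eqref{eq:model} with $\widehat\bS$ in place of $\bS$, and with the same initial states, kernels and noise. This is the comparison made in \cite[Theorem 4.1]{AAC} when the kernel errors vanish, so that only the pairing error remains.

\begin{theorem}\label{thm:traj}
Let $P$ be a known arithmetic step kernel.
\begin{itemize}
\item[(i)] If $\alpha>\ell/2$, there is an estimator $\widehat\bS$ such that, for all $n\le\ell$,
\[
\E\#\{i:\widetilde x_i^n\ne x_i^n\}=o(N),\qquad \E\|X^n-\widetilde X^n\|_2^2=o(N).
\]
\item[(ii)] Let $\ell\ge2$, $0<\alpha<\ell/2$ and $\gamma>0$. Every estimator $\widehat X$ of the hidden snapshot $X^1$ satisfies
\[
\E\#\{i:|\widehat x_i-x_i^1|\le N^{-\gamma/d}\}=o(N).
\]
The same holds with $\widetilde X^1$ in place of $\widehat X$, for every $\widehat\bS$.
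\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:traj}. For $\ell\ge2$, the error of a typical agent thus passes from $N^{-o(1)}$ to exactly zero as $\alpha$ crosses $\ell/2$.

\section{Conclusions}\label{sec:concl}
In the model of Section~\ref{sec:model}, no bounded kernel allows almost all pairs in a window of $\ell$ steps to be recovered when the noise exceeds $N^{-\ell/(2d)}$ by a power of $N$. For the two families of Theorem~\ref{thm:main} this scale is exact, so each further hidden step costs a factor $N^{1/(2d)}$ in accuracy.

Three questions remain open. First, we do not prove sharpness for a prescribed smooth nonconstant kernel such as $(1+r^2)^{-2}$, nor for the bounded-confidence kernel. Second, our recovery allows $o(N)$ wrong pairs, so it does not give $\eta_S=0$. Third, we do not know whether a polynomial-time algorithm reaches the threshold for general $\ell$.

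\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work along an arbitrary sequence of even $N\to\infty$, and we let the odd Borel force $g=g_N$ depend on $N$. We assume the following, for a fixed constant $K$ and a fixed real transcendental $p$.
\begin{itemize}
\item[(H1)] We have $|g_N(z)|\le K|z|$. The image of Lebesgue measure under $z\mapsto z-2g_N(z)$ is at most $K$ times Lebesgue measure.
\item[(H2)] There are numbers $\theta_N\to0$, symmetric Borel sets $O_N$, and even Borel functions $w_N:O_N\to\Z$ with $1\le|w_N|\le K$. They satisfy $\vol(B\setminus O_N)\to0$ for every ball $B$. For $z\in O_N$, the map $y\mapsto g_N(y)-p\,w_N(z)y$ is $\theta_N$-Lipschitz on the ball of centre $z$ and radius $1/\log N$.
\end{itemize}
Cases (A) and (B) are deduced at the end. Constants $C$ do not depend on $N$. Matrices with $N$ columns act on $\R^{dN}$ blockwise.

\paragraph{Notation and stability}
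Put $\delta_a=N^{-a/d}$. For sequences of random vectors in $\R^{dN}$ and $a>0$, write $U\approx_aV$ if
\[
\E\#\{i:|u_i-v_i|>\delta_b\}=o(N)\qquad\text{for every }0<b<a.
\]
This is an equivalence relation. Let $[U]_b$ be obtained by rounding each coordinate down to a multiple of $\delta_b$. Then $[U]_b\approx_bU$. If the $u_i$ are uniformly bounded, then $H([U]_b)\le b\Lambda+O(N)$.

Define $G_S(x)_i=x_i+g(x_{S(i)}-x_i)$ and $F_\bS=G_{S^{\ell-1}}\circ\dots\circ G_{S^0}$. The component $F_\bS(x)_i$ is computed from fewer than $2^\ell$ pairs, which we call the \emph{ancestors} of $i$. It uses the initial states of a set $\mathcal C_\bS(i)$ of at most $2^\ell$ agents. Each pair and each initial state influences at most $2^\ell$ components.

Call $(X,\bS)$ \emph{admissible of depth $\ell$} if $\bS$ is uniform and independent of $X$, $\max_i|x_i|\le C$, and $X$ has a density bounded by $C^N$. Its noise-free trajectory is $Z^0=X$, $Z^{n+1}=G_{S^n}(Z^n)$. A pair $\{i,j\}$ of $S^n$ is \emph{regular} if $z_j^n-z_i^n\in O_N$. Its \emph{weight} is then $w_N(z_j^n-z_i^n)$. Irregular pairs get weight $1$.

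\begin{lemma}\label{lem:stable}
Let $(X,\bS)$ be admissible and $n<\ell$. Then $(Z^n,(S^n,\dots,S^{\ell-1}))$ is admissible, and the mean number of irregular pairs is $o(N)$. If $U\approx_aZ^n$, with any joint law, then $G_{S^n}(U)\approx_aZ^{n+1}$.
\end{lemma}
\begin{proof}
On each pair, a step preserves the sum of the two states and sends their difference $z$ to $z-2g(z)$. By (H1), it multiplies the density bound by at most $K^{N/2}$ and keeps the states bounded. This proves admissibility.

Given $S^n$, the probability that $k$ prescribed pairs are irregular is at most $C^N\vol(B\setminus O_N)^k$, for a fixed ball $B$. By a union bound, for each $\eta>0$ the probability of $\eta N$ or more irregular pairs tends to zero.

Finally, if both input errors of a regular pair are at most $\delta_b$, then (H2) bounds both output errors by $C\delta_b$ for large $N$.
\end{proof}
The noise in \eqref{eq:model} is $\approx_\alpha0$. Taking $X=X^0$ and iterating the lemma, we obtain
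\begin{equation}\label{eq:close}
X^n\approx_\alpha Z^n\qquad(n\le\ell,\ \alpha>0).
\end{equation}

\paragraph{Estimate for the rank}
The Laplacian of a weighted pairing is $L=E^\top\mathsf WE$. Here $E$ has one row $e_i-e_j$ for each pair, and $\mathsf W$ is the diagonal matrix of weights.

\begin{lemma}\label{lem:rank}
Let $L_n,L_n'$ be Laplacians of $S^n,T^n$ with nonzero weights, and let
\[
\nu=\sum_{n=0}^{\ell-2}\bigl(c(S^n,S^{n+1})+c(T^n,T^{n+1})\bigr).
\]
Then
\[
\rank\bigl(L_{\ell-1}\cdots L_0-L'_{\ell-1}\cdots L'_0\bigr)\ge\rho(S^0,T^0)+\rho(S^{\ell-1},T^{\ell-1})-\nu.
\]
\end{lemma}
\begin{proof}
Write $L_{\ell-1}\cdots L_0=E_{\ell-1}^\top BE_0$ with
\[
B=\mathsf W_{\ell-1}(E_{\ell-1}E_{\ell-2}^\top)\mathsf W_{\ell-2}\cdots(E_1E_0^\top)\mathsf W_0,
\]
and define $B'$ likewise. If $E_{n+1}E_n^\top y=0$, then $E_n^\top y$ is odd under $S^n$ and even under $S^{n+1}$. Such a vector is determined by one entry on each cycle of $S^n\cup S^{n+1}$. Since $E_n^\top$ is injective, the nullities of $B$ and $B'$ add up to at most $\nu$. The matrix in the statement equals
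\[
\begin{pmatrix}E_{\ell-1}\\E'_{\ell-1}\end{pmatrix}^{\!\top}
\begin{pmatrix}B&0\\0&-B'\end{pmatrix}
\begin{pmatrix}E_0\\E_0'\end{pmatrix},
\]
a product of three $N\times N$ matrices. The kernel of the last factor consists of the vectors that are constant on the cycles of $S^0\cup T^0$. Its nullity is therefore $c(S^0,T^0)$. In the same way, the first factor has nullity $c(S^{\ell-1},T^{\ell-1})$. The nullity of a product is at most the sum of the nullities, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:sv}
Fix $\ell$, $C_0$ and a real transcendental $p$. For every $\eta>0$ there is $\eps>0$, independent of $N$, with the following property. Let $M(s)=\sum_{j=0}^\ell s^jM_j$, where the $M_j$ are integer $N\times N$ matrices of operator norm at most $C_0$. Then $M(p)$ has at least $\rank M_\ell-\eta N$ singular values larger than $\eps$.
\end{lemma}
\begin{proof}
For a nonzero $u\in\Z[s]$ with leading coefficient $u_*$ and roots $z_i$, let $\mu(u)=|u_*|\prod_i\max(1,|z_i|)$ be its Mahler measure. Recall that $\mu$ is multiplicative, that $1\le\mu(u)\le\max_{|s|=1}|u(s)|$, and that the coefficients of $u$ are bounded by $2^{\deg u}\mu(u)$. Put $t(u)=\deg u+\log\mu(u)$. For $0<\theta<1$, let $n_u(\theta)$ count, with multiplicity, the roots with $|z_i-p|\le\theta$. We claim that
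\begin{equation}\label{eq:roots}
n_u(\theta)\le\omega(\theta)\,t(u),\qquad\text{where }\omega(\theta)\to0\text{ as }\theta\to0
\end{equation}
and $\omega$ does not depend on $u$.

Both $n_u$ and $t$ are additive over factors, so we may assume that $u$ is irreducible. Let $m=\deg u$ and $k=n_u(\theta)$. If $k\ge2$, the discriminant is a nonzero integer, and so
\[
1\le|u_*|^{2m-2}\prod_{i\ne j}|z_i-z_j|\le\theta^{k(k-1)}2^{m^2}\mu(u)^{2m}\le\theta^{k^2/2}e^{t(u)^2}.
\]
Hence $k\le t(u)\sqrt{2/\log(1/\theta)}$. For $k=1$, note that only finitely many integer polynomials have $t$ below a given bound, and none of them vanishes at $p$. So the smallest $t(u)$ compatible with $n_u(\theta)\ge1$ tends to infinity as $\theta\to0$. This proves \eqref{eq:roots}.

Now choose an invertible submatrix of $M_\ell$ of size $\rank M_\ell$. Let $q(s)$ be the determinant of the corresponding submatrix of $M(s)$. It is a nonzero integer polynomial with $\deg q\le\ell N$ and $t(q)\le CN$. Suppose that at $s=p$ this submatrix has $k$ singular values not exceeding $\eps<\theta$. On the circle $|s-p|=\eps$ it changes by at most $C\eps$ in norm, so $|q|\le C^N\eps^k$ there. By Jensen's formula, the mean of $\log|q|$ on that circle is
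\[
\log|q_*|+\sum_i\log\max(\eps,|z_i-p|)\ge n_q(\theta)\log\eps+\ell N\log\theta.
\]
Therefore
\[
\frac kN\le C\omega(\theta)+\frac{C+\ell\log(1/\theta)}{\log(1/\eps)}.
\]
Choose first $\theta$ and then $\eps$ so that the right-hand side is at most $\eta$. The singular values of a submatrix do not exceed those of the whole matrix, and the lemma follows.
\end{proof}

\paragraph{Lower estimate for the entropy}
\begin{lemma}\label{lem:vol}
Let $Q\subset\R^{dN}$ be a cube of side $\delta_b$. Let $M$ be a matrix with $N$ columns and $k$ singular values larger than $\eps$. If $\Phi-M$ is $(\eps/2)$-Lipschitz on $Q$, then for every $t>0$
\[
\log\vol\{x\in Q:\|\Phi(x)\|_2\le t\sqrt N\}\le-b\Lambda+dk\log\frac{t}{\eps\delta_b}+C_dN.
\]
\end{lemma}
\begin{proof}
Let $\mathcal V\subset\R^{dN}$ be the $dk$-dimensional right singular subspace for these singular values. If $x,y\in Q$ and $x-y\in\mathcal V$, then $\|\Phi(x)-\Phi(y)\|_2\ge\frac\eps2\|x-y\|_2$. So each slice of the set parallel to $\mathcal V$ lies in a ball of radius $4t\sqrt N/\eps$. The projection of $Q$ on $\mathcal V^\perp$ lies in a ball of radius $\sqrt{dN}\,\delta_b$. A ball of radius $u\sqrt N$ in $\R^m$ has volume at most $e^{\pi N}u^m$, because $\int e^{-\pi|x|^2}dx=1$. Fubini's theorem gives the result.
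\end{proof}
We combine this with the following fact. If $W,V$ take finitely many values and $X$ lies in a set $\Omega$ determined by $(W,V)$, then
\begin{equation}\label{eq:info}
I(V;X\mid W)=h(X\mid W)-h(X\mid W,V)\ge h(X\mid W)-\E\log\vol\Omega.
\end{equation}

An \emph{$a$-coupling} is any joint law of two admissible systems $(X,\bS)$ and $(Y,\bT)$ of the same depth $\ell$ such that
\[
X\approx_aY,\qquad F_\bS(X)\approx_aF_\bT(Y).
\]
We denote their noise-free trajectories by $Z^n$ and $Y^n$, and set
\[
R=\E\rho(S^0,T^0)+\E\rho(S^{\ell-1},T^{\ell-1})\le N.
\]

\begin{lemma}\label{lem:lower}
For every $a$-coupling and $0<b<a$,
\[
H(\bT\mid\bS,[X]_b)\ge H(\bT\mid\bS,X)+(a-b)R\log N-o(\Lambda).
\]
\end{lemma}
\begin{proof}
Fix $a'\in(b,a)$ and $\eta>0$. Let $L_n,L'_n$ be the Laplacians with the weights of the two trajectories, and let
\[
M(s)=(\mathsf I-sL_{\ell-1})\cdots(\mathsf I-sL_0)-(\mathsf I-sL'_{\ell-1})\cdots(\mathsf I-sL'_0).
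\]
Its coefficients are integer matrices of bounded norm. Up to sign, the coefficient of $s^\ell$ is the matrix of Lemma~\ref{lem:rank}. Each of $\bS$ and $\bT$ is uniform, so $\E\nu=O(\log N)$.

Let $J$ be the set of agents $i$ for which at least one of the following holds:
\begin{itemize}
\item $i$ has an irregular ancestor in one of the two systems;
\item $|x_j-y_j|>\delta_{a'}$ for some $j\in\mathcal C_\bT(i)$;
\item $|z_i^\ell-y_i^\ell|>\delta_{a'}$.
\end{itemize}
Then $\E|J|=o(N)$. Let $M_J$ be $M(p)$ with the rows in $J$ deleted. Take $\eps$ from Lemma~\ref{lem:sv}. The number $k$ of singular values of $M_J$ larger than $\eps$ satisfies $\E k\ge R-\eta N-o(N)$.

Let $Q$ be the cube of side $\delta_b$ specified by $[X]_b$, and let $\Phi=(F_\bS-F_\bT)_{i\notin J}$. Fix $i\notin J$ and start either dynamics from a point of $Q$. By induction on time, the difference of states in each ancestor of $i$ stays within $C\delta_b<1/\log N$ of its value along $Z^n$ or $Y^n$, respectively. Thus (H2) applies to all these pairs, and for $x,x'\in Q$,
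\[
\bigl|\Phi(x)_i-\Phi(x')_i-(M(p)(x-x'))_i\bigr|\le C\theta_N\sum_{j\in\mathcal C_\bS(i)\cup\mathcal C_\bT(i)}|x_j-x_j'|.
\]
Each $j$ occurs for at most $2^{\ell+1}$ indices $i$. So $\Phi-M_J$ is $C\theta_N$-Lipschitz on $Q$. The same induction gives $|F_\bT(X)_i-F_\bT(Y)_i|\le C\delta_{a'}$. Hence $X$ lies in
\[
\Omega=\{x\in Q:\|\Phi(x)\|_2\le C\delta_{a'}\sqrt N\}.
\]

This set is determined by $W=(\bS,[X]_b)$ and $V=(\bT,J)$. Admissibility gives $h(X\mid W)\ge-b\Lambda-O(N)$. For large $N$, Lemma~\ref{lem:vol} and \eqref{eq:info} therefore give
\[
I(\bT,J;X\mid W)\ge(a'-b)\,\E k\,\log N-O(N).
\]
Removing $J$ costs at most $N\log2$, and $I(\bT;X\mid W)=H(\bT\mid W)-H(\bT\mid\bS,X)$. Divide by $\Lambda$, let $N\to\infty$, and then let $\eta\to0$ and $a'\to a$.
\end{proof}

\paragraph{Upper estimate and induction on the window}
A random variable $W$ \emph{resolves} an admissible system $(X,\bS)$ \emph{at level $a$} if there are functions $U,U'$ of $W$ with $U\approx_aX$ and $U'\approx_aF_\bS(X)$. A \emph{replica} is a copy $(Y,\bT)$ of $(X,\bS)$ that has the same conditional law given $W$ and is conditionally independent of $(X,\bS)$. The same $U,U'$ approximate the replica. So a system resolved at level $a$ and its replica form an $a$-coupling.

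\begin{proposition}\label{prop:key}
The following statements hold at every depth $\ell\ge1$.
\begin{itemize}
\item[(i)] For an $a$-coupling, $(\ell-1)/2<b<a$ and $n\in\{0,\ell-1\}$, we have $H(\bT\mid\bS,[X]_b,T^n)=o(\Lambda)$.
\item[(ii)] For an $a$-coupling with $a>(\ell-1)/2$,
\begin{equation}\label{eq:key}
H(\bT\mid\bS,X)+\Bigl(a-\frac\ell2\Bigr)R\log N\le o(\Lambda).
\end{equation}
\item[(iii)] For an $a$-coupling with $a>\ell/2$, we have $\E\dist(\bS,\bT)=o(N)$.
\item[(iv)] If $W$ resolves $(X,\bS)$ at a level $a>\ell/2$, then $H(\bS\mid W)=o(\Lambda)$.
\end{itemize}
\end{proposition}
\begin{proof}
We prove the four statements together by induction on $\ell$.

(i) This is trivial for $\ell=1$, so let $\ell\ge2$. We have $[X]_b\approx_bY$. By Lemma~\ref{lem:stable}, the vector $U=F_\bS([X]_b)$ satisfies $U\approx_bZ^\ell\approx_bY^\ell$.

For $n=0$, the same lemma gives $G_{T^0}([X]_b)\approx_bY^1$. Thus $(\bS,[X]_b,T^0)$ resolves the admissible system $(Y^1,(T^1,\dots,T^{\ell-1}))$ at level $b$. Statement (iv) at depth $\ell-1$ gives the claim.

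For $n=\ell-1$ we must invert the last step. Fix $\gamma>0$ and reveal $[Y^{\ell-1}]_\gamma$ as well. For each pair $\{i,j\}$ of $T^{\ell-1}$, consider the product of the two revealed cubes. Choose in it a point whose image under the step minimizes the distance to $(u_i,u_j)$, up to an error $\delta_b$. The true states are among the competitors. So the chosen image lies within $2|(u_i,u_j)-(y_i^\ell,y_j^\ell)|+\delta_b$ of $(y_i^\ell,y_j^\ell)$.

If the pair is regular, the step has a $C$-Lipschitz inverse on the image of this product of cubes, for large $N$. This follows from (H2), since $1-2pw\ne0$ for each of the finitely many weights $w$. The chosen points therefore form a vector that is $\approx_bY^{\ell-1}$. Statement (iv), applied to $(Y,(T^0,\dots,T^{\ell-2}))$, now gives
\[
H(\bT\mid\bS,[X]_b,T^{\ell-1})\le H([Y^{\ell-1}]_\gamma)+o(\Lambda)\le\gamma\Lambda+o(\Lambda).
\]
Let $\gamma\to0$.

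(ii) Take $(\ell-1)/2<b<a$. By (i) and \eqref{eq:fano},
\[
H(\bT\mid\bS,[X]_b)\le\E\rho(S^n,T^n)\log N+o(\Lambda)\qquad\text{for }n\in\{0,\ell-1\}.
\]
Averaging the two bounds gives $H(\bT\mid\bS,[X]_b)\le\frac12R\log N+o(\Lambda)$. Combine this with Lemma~\ref{lem:lower} and let $b\downarrow(\ell-1)/2$.

(iii) By \eqref{eq:key}, $R=o(N)$. So $S^0$ and $T^0$ differ at $o(N)$ agents in mean, which settles $\ell=1$. For $\ell\ge2$ it follows that
\[
Z^1=G_{S^0}(X)\approx_aG_{S^0}(Y)\approx_aG_{T^0}(Y)=Y^1.
\]
The two systems started at time $1$ thus form an $a$-coupling of depth $\ell-1$, and the induction hypothesis applies.

(iv) For a replica, $H(\bS\mid W)=H(\bT\mid W,\bS)\le H(\bT\mid\bS)$. This is $o(\Lambda)$ by (iii) and \eqref{eq:fano}.
\end{proof}

\paragraph{Recovery for $\alpha>\ell/2$}
From now on $X=X^0$. By \eqref{eq:close}, the data resolve $(X,\bS)$ at any level $a\in(\ell/2,\alpha)$. A posterior sample is a replica given the data. Proposition~\ref{prop:key}(iii) shows that it makes $o(N)$ errors in mean.

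\paragraph{Impossibility for $\alpha<\ell/2$}
Choose $a$ with $\max\{\alpha,(\ell-1)/2\}<a<\ell/2$, and enlarge the data to
\[
W=(X,X^\ell,[Z^\ell]_a).
\]
We first show that
\begin{equation}\label{eq:resid}
h(X^\ell\mid[Z^\ell]_a)\le-\alpha\Lambda+o(\Lambda).
\end{equation}
The blocks of $U=X^\ell-[Z^\ell]_a$ have bounded second moments, which suffices if $\alpha=0$. Otherwise $U\approx_\alpha0$. For $0<b<\alpha$, let $\varphi$ be the average of the standard Gaussian density and the uniform density on the ball of radius $\delta_b$. Then
\[
h(u_i)\le-\E\log\varphi(u_i)\le C-b\log N\;\PP(|u_i|\le\delta_b).
\]
Summing over $i$ and letting $b\uparrow\alpha$ proves \eqref{eq:resid}.

By \eqref{eq:noise} and \eqref{eq:resid},
\[
I(\bS;W)\le H([Z^\ell]_a)+h(X^\ell\mid[Z^\ell]_a)-h(X^\ell\mid X,\bS)\le a\Lambda+o(\Lambda).
\]
Let $(X,\bT)$ be a replica given $W$. It forms an $a$-coupling with $(X,\bS)$, and
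\[
H(\bT\mid\bS,X)\ge H(\bT\mid\bS,W)=H(\bS\mid W)\ge(\ell/2-a)\Lambda-o(\Lambda).
\]
Since $a<\ell/2$, inequality \eqref{eq:key} now forces $R=N-o(N)$. Inserting both facts in Lemma~\ref{lem:lower}, we get
\begin{equation}\label{eq:full}
H(\bT\mid\bS,[X]_b)\ge(\ell/2-b)\Lambda-o(\Lambda)\qquad\text{for all }0<b<a.
\end{equation}
Letting $b\to0$ gives $H(\bT\mid\bS)\ge\frac\ell2\Lambda-o(\Lambda)$. By \eqref{eq:fano}, $\E\dist(\bS,\bT)=\ell N-o(N)$.

Consider any estimator, with its auxiliary randomness fixed, and put $q_{n,i}=\PP(S^n(i)=\widehat S^n(i)\mid W)$. Conditional independence gives $\E q_{n,i}^2\le\PP(S^n(i)=T^n(i))$. Thus $\sum\E q_{n,i}^2=o(N)$. By Cauchy--Schwarz, $\sum\E q_{n,i}=o(N)$, uniformly over estimators. Hence $\mathcal R_N\to1$.

The last two arguments use only the uniform bounds on $f_0$, its support and $\sqrt{\Delta t}\,D$. They therefore remain valid if $f_0$ and $D$ depend on $N$ within fixed bounds. They also allow exponents $\alpha_N$ converging in $[0,\infty]$ to a limit different from $\ell/2$.

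\paragraph{The two families of kernels}
In case (A), the map $z\mapsto z-2g(z)$ is a nonzero dilation on each of finitely many shells, so (H1) holds. For (H2), let $O_N$ be the set of $z$ such that $|z|$ is farther than $1/\log N$ from the jumps of $w$. Take $w_N(z)=w(|z|)$ and $\theta_N=0$.

For (B), let $m\in\mathbb N$. Consider all $\ell\le m$, all $f_0\le m$ supported in $[-m,m]$, and all $D$ with $1/m\le\sqrt{\Delta t}\,D\le m$. Call $g\in\mathcal B$ \emph{$m$-good} if, for all large $N$ and uniformly over these choices,
\[
\mathcal R_N\le\tfrac1m\ \text{ when }\alpha\ge\tfrac\ell2+\tfrac1m,
\qquad
\mathcal R_N\ge1-\tfrac1m\ \text{ when }0\le\alpha\le\tfrac\ell2-\tfrac1m.
\]
It suffices to show that the $m$-good forces have dense interior. We can then take for $\mathcal G$ the intersection of these interiors over $m$.

Let $g_0\in\mathcal B$ and $\eta>0$ satisfy $\sup|g_0'|+2\eta<1/2$. Choose a transcendental $p\in(0,\eta/2)$. Choose also a bounded even step function $w:\R\to\Z\setminus\{0\}$, with locally finitely many jumps, such that $|pw-g_0'|\le\eta$. Let $\mathcal K_j$ be the set of points of $[-j,j]$ at distance at least $1/j$ from the jumps, and let
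\[
\mathcal U_j=\Bigl\{g\in\mathcal B:\ \sup|g'-g_0'|<2\eta,\ \ \sup_{\mathcal K_j}|g'-pw|<1/j\Bigr\}.
\]
This set is open. It contains the force with $g'=g_0'+\chi\,(pw-g_0')$, where $\chi:\R\to[0,1]$ is even, continuous, equal to $1$ on $\mathcal K_j$, and zero near the jumps.

Suppose that every $\mathcal U_j$ contained a force $g_j$ that is not $m$-good. Pick $N_j\uparrow\infty$ and parameters witnessing the failure. Pass to a subsequence on which $\ell$ is constant and the exponents converge in $[0,\infty]$. The forces $g_j$ satisfy (H1), because $1-2g_j'$ is bounded below by a positive constant. They satisfy (H2) with $\theta_{N_j}=1/j$, if $O_{N_j}$ is the set of points whose $(1/\log N_j)$-neighbourhood lies in $\mathcal K_j$. This contradicts the two limits proved above. So some $\mathcal U_j$ consists of $m$-good forces, and the proof is complete.\qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}
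Write $X=X^0$ and $(v',\bT)=(\widehat v,\widehat\bS)$. Let $\bar v,\bar v'$ be $v,v'$ rounded to multiples of $\sigma$. They take polynomially many values. Denote by $F^u_\bS$ the noise-free map for the values $u$.

For each fixed arithmetic $v$, the forces defined by $\bar v$ satisfy (H1) and (H2). A true step differs from the corresponding noise-free step by a vector that is $\approx_\alpha0$. Lemma~\ref{lem:stable} and dominated convergence in $v$ give
\begin{equation}\label{eq:both}
F_\bS^{\bar v}(X)\approx_\alpha X^\ell\approx_\alpha F_\bT^{\bar v'}(X),
\qquad F_\bS^{\bar v}([X]_b)\approx_bX^\ell\quad(0<b<\alpha).
\end{equation}
Here we used that $(v',\bT)$ and $(v,\bS)$ have the same joint law with the data. Put $W_b=(\bS,[X]_b,\bar v,\bar v')$.

\paragraph{Estimate for the entropy}
We claim that, for $\ell/2<b<\alpha$,
\begin{equation}\label{eq:small}
H(\bT\mid W_b)=o(\Lambda).
\end{equation}
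Fix $b'\in(\ell/2,b)$ and condition on $\bar v'=u$. The system $(X,\bT)$ remains admissible. Let $\psi_N(u)\le\ell/2$ be the entropy of $\bT$ given $W_b$ under this conditioning, divided by $\Lambda$. Let $e_N(u)$ be the conditional mean fraction of agents at which $F_\bS^{\bar v}([X]_b)$ and $F_\bT^u(X)$ differ by more than $\delta_{b'}$. By \eqref{eq:both}, $\E e_N(\bar v')\to0$.

If \eqref{eq:small} failed, there would be $\eta>0$ and $\eps_N\to0$ such that the events
\[
\{\psi_N(\bar v')\ge\eta,\ e_N(\bar v')\le\eps_N\}
\]
have probability at least $\eta$ for infinitely many $N$. The law of $v'$ is fixed, so some arithmetic value of $v'$ lies in infinitely many of these events. Along these $N$, under the conditioning, $W_b$ resolves $(X,\bT)$ at level $b'$. This contradicts Proposition~\ref{prop:key}(iv).

\paragraph{Estimate for the evolution matrices}
Along the two noise-free trajectories, each step is a matrix with entries $1-u_k$ and $u_k$ on a pair whose distance lies in $I_k$, where $u=\bar v$ or $\bar v'$. Multiplying these matrices, write $F_\bS^{\bar v}(X)=AX$ and $F_\bT^{\bar v'}(X)=A'X$. We claim that if \eqref{eq:small} holds for some $b>0$, and $0<\beta<\alpha-b$, then
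\begin{equation}\label{eq:rows}
\E\#\bigl\{i:\max_j|A_{ij}-A'_{ij}|>\delta_\beta\bigr\}=o(N).
\end{equation}

Choose $a\in(b+\beta,\alpha)$ and let $J=\{i:|((A-A')X)_i|>\delta_a\}$. By \eqref{eq:both}, $\E|J|=o(N)$. Let $V$ consist of $\bT$, $J$, and the interval used by each pair of both trajectories. Then $H(V\mid W_b)=o(\Lambda)$, and $(W_b,V)$ determines $A$ and $A'$. Also $h(X\mid W_b)\ge-b\Lambda-O(N)$.

Let $k$ count the singular values larger than $\delta_\beta$ of $A-A'$ with the rows in $J$ deleted. Apply Lemma~\ref{lem:vol} to this linear map, with $t=\delta_a$ and $\eps=\delta_\beta$. By \eqref{eq:info},
\[
(a-b-\beta)\,\E k\,\log N\le o(\Lambda).
\]
So $A-A'$ has, in mean, $o(N)$ singular values larger than $\delta_\beta$.

Each row and column of $A-A'$ has at most $s=2^{\ell+1}$ nonzero entries. Suppose that $r$ rows contain an entry of modulus larger than $\delta_\beta$, and select one such entry in each. Say that two selected entries $(i,j)$ and $(i',j')$ conflict if the entry $(i,j')$ or $(i',j)$ is nonzero. Each conflicts with at most $s^2+s$ others. A greedy choice therefore gives a diagonal submatrix of size at least $r/(s^2+s+1)$ with selected entries on its diagonal. This proves \eqref{eq:rows}.

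\paragraph{Estimate for the pairs}
Row $i$ of $A$ has support $\mathcal C_\bS(i)$, and for large $N$ its nonzero entries are at least $(\kappa/2)^\ell$. The same holds for $A'$ and $\bT$. By \eqref{eq:small} and \eqref{eq:rows}, $\mathcal C_\bS(i)=\mathcal C_\bT(i)$ for all but $o(N)$ agents in mean.

Consider the multigraph formed by the pairs of $\bS$, each labelled with its time. Its mean number of cycles of any fixed length is $O(1)$. So the neighbourhood of radius $2\ell$ of $i$ is a tree for all but $O(1)$ agents in mean. The set $\mathcal C_\bS(i)$ consists of the endpoints of paths from $i$ with strictly decreasing times. A nontrivial path is decreasing in both directions only if it is a single edge. Hence, for $i$ with a tree neighbourhood and $j\ne i$,
\begin{equation}\label{eq:tree}
j=S^n(i)\iff j\in\mathcal C_\bS(i),\quad i\in\mathcal C_\bS(j),\quad|\mathcal C_\bS(i)\cap\mathcal C_\bS(j)|=2^{n+1}.
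\end{equation}
Indeed, for an edge of time $n$, the intersection has $2^n$ elements on each side of the edge. The same description applies to $\bT$, which is also uniform. It follows that $\E\dist(\bS,\bT)=o(N)$.

\paragraph{Estimate for the kernel}
By \eqref{eq:fano}, estimate \eqref{eq:small} now holds for every $b>0$. So \eqref{eq:rows} holds for every $0<\beta<\alpha$. Let $I_k$ be as in the theorem. With probability tending to one, a fixed positive fraction of the pairs of $S^0$ have their distance in $I_k$. Hence, with probability tending to one, some such pair $\{i,j\}$ has three further properties. It belongs to $T^0$, both neighbourhoods of $i$ are trees, and the entries of row $i$ of $A-A'$ have modulus at most $\delta_\beta$. For this pair,
\[
\frac{A_{ij}}{A_{ii}}=\frac{\bar v_k}{1-\bar v_k},\qquad
\frac{A'_{ij}}{A'_{ii}}=\frac{\bar v'_k}{1-\bar v'_k},\qquad
A_{ii},A'_{ii}\ge2^{-\ell}.
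\]
Thus $|v_k-v_k'|\le C\delta_\beta$. Taking $\beta$ close to $\alpha$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:traj}}\label{app:traj}
\paragraph{Estimate for $\alpha>\ell/2$}
Take the estimator of Theorem~\ref{thm:main}. The number $m_n$ of agents with $\widetilde x_i^n\ne x_i^n$ satisfies $m_0=0$ and $m_{n+1}\le2m_n+\dist(\bS,\widehat\bS)$. So $\E m_n=o(N)$ for $n\le\ell$. For any pairings, \eqref{eq:model} gives
\[
\sum_i|x_i^{n+1}|^4\le C\sum_i\bigl(|x_i^n|^4+|\xi_i^n|^4\bigr).
\]
Hence $\E\sum_i|x_i^n-\widetilde x_i^n|^4\le CN$. By Cauchy--Schwarz, $\E\|X^n-\widetilde X^n\|_2^2\le(CN\,\E m_n)^{1/2}=o(N)$.

\paragraph{Estimate for $\alpha<\ell/2$}
It suffices to treat $\gamma<\min\{\alpha,1/2\}$. Take $a$, $W$ and the replica $\bT$ from the impossibility argument in Appendix~\ref{app:main}. Let $(\ell-1)/2<b<a$. Since $\ell\ge2$, we have $b>\gamma$. By \eqref{eq:full} and Proposition~\ref{prop:key}(i),
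\begin{equation}\label{eq:first}
H(T^0\mid\bS,[X]_b)\ge(\ell/2-b)\Lambda-o(\Lambda).
\end{equation}

Let $\mathcal A=\{i:|G_{S^0}(X)_i-G_{T^0}(X)_i|\le4\delta_\gamma\}$. For $i\in\mathcal A$, the state $x_{T^0(i)}$ lies within $C\delta_\gamma$ of one of the finitely many points
\[
x_i+\frac{w_1}{w_2}\,(x_{S^0(i)}-x_i),\qquad w_1,w_2\text{ values of }w.
\]
This remains true, with a larger $C$, if $X$ is replaced by $[X]_b$. Thus $T^0(i)$ belongs to a list determined by $(\bS,[X]_b)$. By the Chernoff bound, with probability tending to one every grid cube of side $\delta_\gamma$ contains at most $CN^{1-\gamma}$ agents. On that event all the lists have size at most $CN^{1-\gamma}$.

To describe $T^0$, first specify $\mathcal A$. Then give the partners of its members from their lists, skipping agents that are already paired. Finally give the remaining pairs, at cost $\log N$ each. At least $|\mathcal A|/2$ pairs are described by lists, so
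\[
H(T^0\mid\bS,[X]_b)\le\tfrac12\Lambda-\tfrac\gamma2\,\E|\mathcal A|\log N+o(\Lambda).
\]
Comparing with \eqref{eq:first} and letting $b\downarrow(\ell-1)/2$, we obtain $\E|\mathcal A|=o(N)$.

For an estimator $\widehat X$, with its auxiliary randomness fixed, put $q_i=\PP(|\widehat x_i-z_i^1|\le2\delta_\gamma\mid W)$. Conditional independence gives $\E q_i^2\le\PP(i\in\mathcal A)$. So $\sum_i\E q_i=o(N)$, uniformly over estimators. Since $X^1\approx_\alpha Z^1$ and $\gamma<\alpha$, the claim for $\widehat X$ follows.

Finally, $\widetilde X^1\approx_\alpha G_{\widehat S^0}(X^0)$, and the latter is an estimator. Applying the claim to it with $\gamma/2$ in place of $\gamma$ proves the statement for $\widetilde X^1$.\qed

\begin{thebibliography}{99}
\bibitem{AAC} G.~Albi, A.~Alla, E.~Calzola. Discovery of interaction and diffusion kernels in particle-to-mean-field multi-agent systems. arXiv:2603.15927, 2026.
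\bibitem{BPZ} D.~Belomestny, M.~Podolskij, S.-Y.~Zhou. On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419, 2024.
\bibitem{BFHM} M.~Bongini, M.~Fornasier, M.~Hansen, M.~Maggioni. Inferring interaction rules from observations of evolutive systems I: the variational approach. \emph{Math. Models Methods Appl. Sci.} 27, 2017.
\bibitem{GSXY} J.~Gaudio, C.~Sandon, J.~Xu, D.~Yang. Phase transitions in planted $k$-factor recovery. arXiv:2503.08984, 2025.
\bibitem{JLL} S.~Jin, L.~Li, J.-G.~Liu. Random batch methods (RBM) for interacting particle systems. \emph{J. Comput. Phys.} 400, 2020.
\bibitem{KNW} D.~Kunisky, J.~Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.
\bibitem{LZTM} F.~Lu, M.~Zhong, S.~Tang, M.~Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.
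\bibitem{RXZ} G.~Reeves, J.~Xu, I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}, 2019.
\bibitem{Thom} A.~Thom. Sofic groups and diophantine approximation. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{Tos} G.~Toscani. Kinetic models of opinion formation. \emph{Commun. Math. Sci.} 4, 2006.
\bibitem{WWXY} H.~Wang, Y.~Wu, J.~Xu, I.~Yolou. Random graph matching in geometric models: the case of complete graphs. \emph{Conference on Learning Theory}, 2022.
\bibitem{WH} R.~Wang, J.~Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
\bibitem{WSL} X.~Wang, I.~Seroussi, F.~Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852, 2023.
\bibitem{WYFM} T.~L.~H.~Wee, K.~Y.~Yang, Z.~Fan, C.~Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.
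\end{thebibliography}
\end{document}
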